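\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}
\def\one{{\bf 1}}
\def\cost{\operatorname{cost}}
\def\OPT{\operatorname{OPT}}
\newcommand{\tcost}{\widetilde{\cost}}

\begin{document}
\title{When one has to choose: Polynomial Time versus Query Complexity in Hamming Fitting Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial Time versus Query Complexity}
\institute{}
\maketitle

\begin{abstract}
Ailon and Karnin showed, for one ranking problem and one clustering problem, that a fast approximation scheme and a query efficient one can be replaced by a single scheme that is both. We ask whether this is a general phenomenon. A \emph{fitting problem} is a set $H\subseteq\{0,1\}^N$, and the task is to find a member of $H$ close in Hamming distance to an input that is revealed one bit at a time.

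Suppose that weighted instances can be solved exactly, and that some algorithm of unlimited running time achieves approximation ratio $\alpha$ with $q$ queries. We show that ratio $\alpha+\eps$ can then be achieved in polynomial time with $\tO(q\log|H|)\le\tO(q^2)$ queries, for fixed $\alpha\geq1$ and $\eps>0$. One algorithm does this for every $H$. It sees $H$ only through the solver and is not given the $q$-query algorithm. In learning terms, it is an oracle efficient agnostic active learner that is competitive on every class and every pool, and preserves the approximation ratio.

Two lower bounds mark the limits of this result. First, the query bound is optimal up to logarithmic factors among algorithms that use the solver as a black box. There are problems for which $\tO(\sqrt N)$ queries give ratio $1+o(1)$, while any constant ratio takes $N/\log^{O(1)}N$ queries with polynomially many solver calls. Second, a PTAS cannot replace the exact solver. For every $\gamma>0$ we give a promise family of problems with a PTAS for weighted instances and an $N^\gamma$-query approximation scheme, but with no polynomial time constant factor approximation making $N^{1-\gamma}$ queries, unless $\mathrm{NP}=\mathrm{RP}$.
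\end{abstract}

\section{Introduction}

Many minimization problems ask for a structured object that disagrees with as few input bits as possible. The object may be a linear order fitted to a tournament, a clustering fitted to a graph, or a classifier fitted to a pool of labeled points. When input bits are expensive, one wants an algorithm with three properties, which we label as Ailon and Karnin do \cite{AK}:
\begin{enumerate}
\item[(R1)] It runs in polynomial time.
\item[(R2)] Its cost is within a factor $1+\eps$ of the optimum.
\item[(R3)] It reads a small part of the input.
\end{enumerate}
For minimum feedback arc-set in tournaments (MFAST) and $k$-correlation clustering ($k$-CC), the pairs (R1)+(R2) and (R2)+(R3) had been achieved separately. Ailon and Karnin achieved all three, by arguments specific to these problems.

Do the two pairs always imply the triple? The two given algorithms need have nothing in common. The query efficient one may spend exponential time deciding where to look, and the fast one never has to make that decision.

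We answer the question for fitting problems under Hamming distance. If the fast algorithm solves weighted instances exactly, or is an FPTAS for them, then the two can always be combined, at the price of squaring the number of queries. This price is the best possible for a black-box combination. If the fast algorithm is only a PTAS, then under a standard complexity assumption one sometimes has to choose.

\subsection{Previous Work and Our Contribution}

For noiseless inputs, it is classical that a learner who can enumerate the class $H$ comes within a factor $O(\log|H|)$ of the optimal number of queries \cite{Heg,Das}. Hanneke \cite{Han} carried the underlying notion of a teaching set over to noisy labels. The closest result to ours is due to Price and Zhou \cite{PZ}, who obtain the factor $O(\log|H|)$ in the agnostic setting. Their algorithm loses a constant factor in the error, so it does not give (R2). Its running time is polynomial in $|H|$, so it does not give (R1) when $H$ is exponentially large. They raise the dependence on $|H|$ as a direction for future work.

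Active learners that reach $H$ through an empirical risk minimization (ERM) oracle are also known \cite{BHLZ,HAHLS,KZJJ}. Their bounds are in terms of disagreement coefficients or experimental design quantities, which can be far above the optimal query complexity (see \cite{PZ}). Ailon, Begleiter and Ezra \cite{ABE} give a general iterative scheme, but its sampling step must come either from the disagreement coefficient or from a construction tailored to the class.

Theorem~\ref{thm:upper} is competitive with the optimal query complexity, preserves the approximation ratio, and makes polynomially many ERM calls. To our knowledge no earlier algorithm has these three properties. Our competitor is an approximation algorithm in the sense of \cite{AK}, correct on all inputs. The competitor in \cite{PZ} need only be correct up to a given noise level, so neither theorem contains the other.

On the negative side, Price and Zhou show that the factor $\log|H|$ is NP-hard to avoid when $H$ is listed explicitly, where this factor is logarithmic in the instance size. The gaps in Theorems~\ref{thm:lower} and~\ref{thm:ptas} are polynomial in the instance size. Limits of optimization oracles have been proved for online learning \cite{HK}, transductive online learning \cite{Wu} and semi-supervised learning \cite{DP}. Like \cite{DP}, we hide one good solution behind a family that the oracle prefers.

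\section{Notations}

We identify strings in $\{0,1\}^N$ with subsets of $[N]=\{1,\dots,N\}$, where $N\ge2$, and write $\sd$ for symmetric difference. A \emph{fitting problem} is a nonempty family $H$ of subsets of $[N]$, called solutions. For an input $x\subseteq[N]$ let
$$\cost_x(h)=|h\sd x|,\qquad \OPT(x)=\min_{h\in H}\cost_x(h).$$
A \emph{query} asks whether $i\in x$. An algorithm has \emph{ratio} $\alpha$ if on every $x$, with probability at least $2/3$, it outputs $h\in H$ with $\cost_x(h)\le\alpha\OPT(x)$. Let $q_\alpha(H)$ be the least $q\geq1$ for which some randomized algorithm with at most $q$ queries has ratio $\alpha$. This algorithm may depend on $H$ arbitrarily and has unlimited time. It must reproduce every $x\in H$, so some setting of its coins reproduces two thirds of them. Hence
\begin{equation}\label{eq:size}
|H|\le\tfrac32\cdot2^{q_\alpha(H)}.
\end{equation}

A \emph{weighted instance} consists of a set $z\subseteq[N]$ and rational weights $\omega_i\ge0$, given explicitly. It asks to minimize $\sum_{i\in h\sd z}\omega_i$ over $h\in H$. A \emph{solver} (or weighted ERM oracle) returns an optimal solution of any weighted instance. For a vector $c$ write $c(h)=\sum_{i\in h}c_i$. If $c_i=-\omega_i$ on $z$ and $c_i=\omega_i$ elsewhere, the weighted cost is $\omega(z)+c(h)$. Thus one solver call minimizes or maximizes any affine function of $h$. The notation $\tO$ hides powers of $\log N$.

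\section{Statement of Results and Method Overview}

\begin{theorem}\label{thm:upper}
There is a randomized algorithm with the following guarantee. It is given $N$, rationals $\alpha\ge1$ and $\eps,\delta\in(0,\frac12]$, an integer $d$ with $\log_2|H|\le d\le N$, a solver for $H$, and query access to $x$. Counting solver calls as single steps, it runs in time polynomial in $N$, $\alpha/\eps$ and the encoding length of the parameters. With probability at least $1-\delta$ it outputs $h\in H$ with $\cost_x(h)\le(\alpha+\eps)\OPT(x)$ and makes at most
$$(\alpha/\eps)^{O(1)}\cdot q_\alpha(H)\cdot\bigl(d+\log(N/\delta)\bigr)\log^3(N/\delta)$$
queries.
\end{theorem}

The algorithm is not told $q_\alpha(H)$. Fix $\alpha$ and $\eps$, and let $\delta=1/N$. If a bound $q\ge q_\alpha(H)$ is known, then (\ref{eq:size}) gives $\tO(q^2)$ queries. If $H$ has VC dimension $v\geq1$, then the Sauer--Shelah lemma gives $\tO(v\,q_\alpha(H))$. In this regime all weights passed to the solver can be scaled to polynomially bounded integers, so an FPTAS can serve as the solver. Polynomial time solvers exist, for example, for the monotone labelings of a poset, the bases of a matroid, the perfect matchings of a graph and the cuts of a planar graph.

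The product $q\log|H|$ cannot be improved beyond logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $\tau$ be a large integer, $b=\lceil\log_2\tau\rceil$, and $m$ a multiple of $4$ with $b^{15}\le m\le\tau$. There is a collection of fitting problems on $N=\Theta(\tau mb^4)$ coordinates, each equipped with a solver, such that:
\begin{enumerate}
\item[(i)] Each $H$ in the collection has $q_{1+12/b}(H)=O(\tau b^3)$ and $\log|H|=O(mb)$.
\item[(ii)] Suppose a randomized algorithm accesses $H$ only through the solver, calls it at most $\exp(m/b^{13})$ times, and makes at most $\tau m/b^5$ queries. Then it fails to have ratio $b$ on some $H$ in the collection.
\end{enumerate}
\end{theorem}

The number of calls allowed in (ii) is superpolynomial in $N$. For $m=\tau$ the theorem separates $\tO(\sqrt N)$ queries from $\Omega(N/\log^9N)$. MFAST and $k$-CC lie at just this point, with $N=\binom n2$ and $q=\tO(n)$. So Theorem~\ref{thm:upper} does not subsume \cite{AK}, and no black-box theorem assuming only a solver and a query bound could.

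In the last theorem the algorithms are ordinary ones. They receive a complete description of $H$ free of charge.

\begin{theorem}\label{thm:ptas}
For every $\gamma\in(0,1)$ there are $\gamma'>0$ and a family of fitting problems, specified by a promise set of descriptions of length polynomial in $N$, such that:
\begin{enumerate}
\item[(i)] A deterministic polynomial time algorithm approximates every weighted instance within $1+O(N^{-\gamma'})$. In particular, there is a PTAS.
\item[(ii)] With unlimited time, $O(N^\gamma)$ queries suffice for ratio $1+O(N^{-\gamma'})$.
\item[(iii)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm with at most $N^{1-\gamma}$ queries has constant ratio.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:upper} starts from a structural fact. If ratio $\alpha$ is possible with $q$ queries, then for every center and radius $R$ there is a \emph{window} of $O(\alpha qR)$ coordinates that catches a precise share of each solution within that radius. The share is exactly what is needed to certify ratio $\alpha$. A window can be grown greedily, by absorbing solutions that it does not yet cover well enough.

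The difficulty is that the solver cannot be confined to a ball. It may return a distant solution, which is too large to absorb. We therefore use a second, sparse sample that penalizes distant solutions. That sample cannot simply be reused once the window has been adapted to it. Instead we keep a running average of estimates, and let each new window enter with a small weight. The old part of the average keeps the solver's answers close, and a fresh sample then restores the penalty.

Section~\ref{sec:upper} carries this out. Section~\ref{sec:lower} derives both lower bounds from one gadget.

\section{A Query Efficient Algorithm from an Exact Solver}\label{sec:upper}

Write $q=q_\alpha(H)$ and $\beta=\alpha/(\alpha+1)\in[\frac12,1)$. Let $c_0$ be a sufficiently small and $c_1$ a sufficiently large absolute constant. Let $\eta$ be the largest power of two not exceeding $c_0\eps/\alpha^2$, and let $\xi=(\eta\delta/N)^{10}$. Let $t$ be the least power of two that is at least $c_1\eta^{-2}(d+\ln(1/\xi))$.

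\subsection{Windows}

The following lemma is our only use of the optimal query algorithm. Its first step, erasing the evidence on frequently queried coordinates, follows an idea in \cite{PZ}.

\begin{lemma}\label{lem:window}
For every $y\subseteq[N]$ and $R\ge1$ there is a set $W$ with $|W|\le8\alpha qR$ such that every $h\in H$ with $\cost_y(h)\le R$ satisfies
$$|(h\sd y)\setminus W|\le\beta\cost_y(h)-(1-\beta)\OPT(y).$$
\end{lemma}
\begin{proof}
Let $\A$ have ratio $\alpha$ with $q$ queries. We may assume that it always outputs a member of $H$. Let $W_0$ be the set of coordinates that $\A$ queries on input $y$ with probability more than $1/(6R)$. Then $|W_0|\le6qR$.

Fix $h$ as in the statement. Put $e=h\sd y$ and $x^h=y\sd(e\setminus W_0)$, so that $\cost_{x^h}(h)=|e\cap W_0|$. Say that $g\in H$ \emph{serves} $h$ if $|g\sd x^h|\le\alpha|e\cap W_0|$. In that case
$$|g\sd y|\le\alpha|e\cap W_0|+|e\setminus W_0|\le\alpha R.$$
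With the same coins, the runs of $\A$ on $y$ and on $x^h$ coincide with probability at least $5/6$. So the output of $\A$ on $y$ serves $h$ with probability at least $1/2$.

By (\ref{eq:size}) and a union bound, there are $q+1$ outputs such that every $h$ under consideration is served by one of them. Discard those that serve no $h$. Let $W$ be the union of $W_0$ and the sets $g\sd y$ for the remaining outputs $g$. Then $|W|\le6qR+(q+1)\alpha R\le8\alpha qR$.

Let $g$ be a remaining output that serves $h$. Since $g\sd x^h=(g\sd y)\sd(e\setminus W_0)$ and $g\sd y\subseteq W$,
$$\alpha|e\cap W_0|\ge|g\sd x^h|\ge\OPT(y)-|e\cap(W\setminus W_0)|+|e\setminus W|.$$
Hence $\OPT(y)+|e\setminus W|\le\alpha|e\cap W|=\alpha|e|-\alpha|e\setminus W|$. Rearranging gives the claim. \qed
\end{proof}

For any $f\in H$ we may replace $H$ by $\{h\sd f:h\in H\}$ and $x$ by $x\sd f$. This preserves costs, $q_\alpha$, and access to the solver and the input. We call this \emph{centering at $f$}. In the next two subsections we assume $\emptyset\in H$.

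\subsection{Sampling rates that penalize distant solutions}

Given rates $\rho\in(0,1]^N$, let $B_i$ be independent Bernoulli variables with means $\rho_i$. For $U\subseteq[N]$ define
$$\Gamma_U(h)=\sum_{i\in h\setminus U}\Bigl(1-\frac{B_i}{\rho_i}\Bigr)-(\beta+2\eta)|h|.$$
Since $\emptyset\in H$, we have $0\le\max_{h\in H}\Gamma_U(h)\le N$. We find good rates by repeatedly raising them on a violated constraint supplied by the solver, in the spirit of \cite{HAHLS}.

\begin{lemma}\label{lem:rates}
In polynomial time and without queries, one can compute rates $\rho$ that satisfy the following with probability at least $1-\xi$:
$$\sum_i\rho_i=O(\alpha qt\eta^{-1}\log N),\qquad \E\max_{h\in H}\Gamma_U(h)\le1\ \text{ for every }U\subseteq[N].$$
\end{lemma}
\begin{proof}
For $h\ne\emptyset$ let $R(h)$ be the least power of two that is at least $|h|$. Call $\min\{1,t/R(h)\}$ the \emph{target} of $h$. Start with all $\rho_i=1/N$. A \emph{trial} draws fresh variables $B_i$ and finds a maximizer $h$ of $\Gamma_\emptyset$. The trial is \emph{positive} if $\Gamma_\emptyset(h)>0$. In that case, every rate on $h$ that is below the target of $h$ is raised to it. Stop after $Nt$ consecutive trials that are not positive, or after a positive trial that raises nothing. Each rate is raised $O(\log N)$ times, so there are $O(N^2t\log N)$ trials.

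In a given trial, let $h^+$ be the set of coordinates of $h$ whose rate is at least the target of $h$. Each $i\in h^+$ with $\rho_i<1$ has $\E(B_i/\rho_i)^2\le2|h|/t$, and the other terms $B_i/\rho_i$ with $i\in h^+$ are constant. A sum of independent nonnegative variables $X_i$ falls $s$ below its mean with probability at most $\exp(-s^2/(2\sum\E X_i^2))$. Therefore
\begin{equation}\label{eq:plus}
\sum_{i\in h^+}B_i/\rho_i\ge|h^+|-\eta|h|
\end{equation}
fails with probability at most $e^{-\eta^2t/4}$. With probability at least $1-\xi/2$ it holds for all nonempty $h\in H$ in all trials. Assume this.

In a positive trial, (\ref{eq:plus}) gives $|h\setminus h^+|>(\beta+\eta)|h|$. Let $R=R(h)$, and let $W_R$ be the window of Lemma~\ref{lem:window} for $y=\emptyset$ and radius $R$. Then $|h\setminus W_R|\le\beta|h|$. So more than $\eta|h|\ge\eta R/2$ coordinates of $W_R$ are raised to $\min\{1,t/R\}$, which happens at most once to each. Thus every positive trial raises something, and there are at most $16\alpha q/\eta$ positive trials for each $R$. Each adds at most $t$ to $\sum\rho_i$. This proves the first bound.

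If a rate vector makes a trial positive with probability more than $1/N$, it survives $Nt$ trials with probability at most $e^{-t}$. There are $O(N\log N)$ successive rate vectors. So, except with further probability $\xi/2$, the final one has $\E\max_h\Gamma_\emptyset(h)\le1$. Finally, $\Gamma_U(h)$ is the conditional expectation of $\Gamma_\emptyset(h)$ given $(B_i)_{i\notin U}$. Jensen's inequality gives the bound for every $U$. \qed
\end{proof}

\subsection{An additive approximation at one scale}

Algorithm~\ref{alg:improve} receives a guess $D$ for an upper bound on $|x|=\cost_x(\emptyset)$. Its query bound will hold for every guess, and its approximation guarantee will hold for correct guesses. To \emph{quit} means to stop and return the candidates found so far.

\begin{algorithm}
\caption{Improving the solution $\emptyset$ at scale $D$}\label{alg:improve}
\emph{Input}: A power of two $D\ge1$.\quad \emph{Output}: Candidates $g_0,g_1,\ldots\in H$.

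Compute $\rho$ by Lemma~\ref{lem:rates}. Set $\sigma=\min\{1,t/D\}$, $\Phi=\eta^{-3}D$, $T=\lceil4\eta^{-1}\ln(1/\eta)\rceil$ and $U=\emptyset$. For $r=0,\dots,T$:
\begin{enumerate}
\item Using the coins $C_i$ from step 3 of earlier rounds, define
$$\tcost(h)=|h|+\sum_{i\in x\cap U}\frac{C_i}{\sigma}\,(1-2\cdot\one_{i\in h}).$$
Quit if $\tcost(\emptyset)>2D$. Otherwise let $g_r$ minimize $\tcost$ over $H$, and define
$$s_r(h)=\beta\,\tcost(h)-(1-\beta)\,\tcost(g_r)+\eta D+4\eta|h|.$$
\item Set $Z=\emptyset$. If $r\ge1$, then as long as some $h\in H$ satisfies
\begin{equation}\label{eq:violate}
(1-\eta)\bar F_{r-1}(h)+\eta\bigl(|h\setminus(U\cup Z)|-s_r(h)\bigr)>(1-\eta)^r\Phi,
\end{equation}
add $h\setminus U$ to $Z$. Quit if such an addition leaves $Z$ unchanged.
\item For each $i\in Z$, in increasing order, draw a Bernoulli coin $C_i$ of mean $\sigma$, and query $i$ if $C_i=1$. Replace $U$ by $U\cup Z$.
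\item For each $i\notin U$ draw a fresh Bernoulli coin $B_i$ of mean $\rho_i$, and query $i$ if $B_i=1$. Define
$$F_r(h)=\sum_{i\in h\setminus U}\Bigl(1-\one_{i\notin x}\frac{B_i}{\rho_i}\Bigr)-s_r(h).$$
Quit unless $F_r(h)\le\Phi-2\eta|h|$ for all $h\in H$.
\item Set $\bar F_0=F_0$ if $r=0$, and $\bar F_r=(1-\eta)\bar F_{r-1}+\eta F_r$ otherwise.
\end{enumerate}
\end{algorithm}

All functions in the algorithm are affine in $h$, with coefficients determined by the queries already made. So each optimization or test over $H$ takes one solver call. Step 2 makes at most $N$ additions, and the running time is polynomial.

The sum in step 4 is the familiar importance weighted estimator that counts losses instead of gains. It is an unbiased estimate of $|(x\cap h)\setminus U|$, and it never exceeds $|h\setminus U|$. After every completed round $r$, for all $h\in H$,
\begin{equation}\label{eq:inv}
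\bar F_r(h)\le\Phi-2\eta|h|\qquad\text{and}\qquad\bar F_r(h)\le(1-\eta)^r\Phi.
\end{equation}
The first inequality follows from the test in step 4 by averaging, and it implies the second for $r=0$. For $r\geq1$, the second holds because (\ref{eq:violate}) fails for all $h$ at the end of step 2, and $F_r(h)\le|h\setminus(U\cup Z)|-s_r(h)$.

If the test in step 1 is passed, then $\tcost(h)\ge|h|-2D$ and $\tcost(g_r)\le2D$. Hence
\begin{equation}\label{eq:slow}
s_r(h)\ge(\beta+4\eta)|h|-2D.
\end{equation}

Let $U_r$ be the set $U$ at the start of round $r$. Put $Z_r=U_{r+1}\setminus U_r$ and $y_r=x\cap U_r$.

\begin{lemma}\label{lem:estimate}
There is an event $\G$, of probability at least $1-\xi$ for any given rates, on which the following holds. Every round $r$ that passes the test in step 1 has $|y_r|\le3D$, and for all $h\in H$,
\begin{align}
s_r(h)&\ge\beta\cost_{y_r}(h)-(1-\beta)\OPT(y_r)+4\eta|h|,\label{eq:s1}\\
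s_r(h)&\le\beta\cost_{y_r}(h)-(1-\beta)\cost_{y_r}(g_r)+2\eta D+4\eta|h|.\label{eq:s2}
\end{align}
Moreover, if $|x|\le D$ then the algorithm does not quit in step 1.
\end{lemma}
\begin{proof}
List the elements of $x$ in the order in which their coins $C_i$ are drawn. Let $\G$ be the event that
$$\Bigl|\sum_i(C_i/\sigma-1)(1-2\cdot\one_{i\in h})\Bigr|\le\eta D$$
for every $h\in H$ and every prefix of the list of length at most $3D$. Each element is determined before its coin is drawn, so for fixed $h$ these sums form a martingale. Its increments are at most $1/\sigma$ in absolute value, and its total conditional variance is at most $3D/\sigma$. If $\sigma=1$ it vanishes. Otherwise Freedman's inequality \cite{Fre} shows that $\G$ fails with probability at most $2|H|e^{-\eta^2t/7}\le\xi$.

Assume $\G$. If $|y_r|\ge3D$, the first $3D$ elements alone give $\tcost(\emptyset)\ge3D-\eta D>2D$, and the test fails. Otherwise $|\tcost(h)-\cost_{y_r}(h)|\le\eta D$ for all $h\in H$, because $\cost_{y}(h)=|h|+\sum_{i\in y}(1-2\cdot\one_{i\in h})$. This gives (\ref{eq:s1}) and (\ref{eq:s2}). It also gives $\tcost(\emptyset)\le2D$ when $|x|\le D$. \qed
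\end{proof}

\begin{lemma}\label{lem:queries}
On $\G$ the algorithm does not quit in step 2, and $|Z_r|\le4\alpha q\eta^{-5}D$ for all $r$. With probability at least $1-3\xi$ it makes $O(T\alpha qt\eta^{-5}\log N)$ queries.
\end{lemma}
\begin{proof}
Let $h$ satisfy (\ref{eq:violate}) in round $r$. The second invariant in (\ref{eq:inv}) gives
\begin{equation}\label{eq:uncovered}
|h\setminus(U_r\cup Z)|>s_r(h).
\end{equation}
The first invariant, (\ref{eq:slow}) and $\beta\ge\frac12$ give
$$0<(1-\eta)(\Phi-2\eta|h|)+\eta(|h|/2+2D)\le\Phi-\eta|h|.$$
So $|h|\le\eta^{-4}D$, and on $\G$ we have $\cost_{y_r}(h)\le R:=2\eta^{-4}D$.

Let $W$ be the window for $y_r$ and $R$. It is the same throughout round $r$. Since $y_r\subseteq U_r$, Lemma~\ref{lem:window} and (\ref{eq:s1}) give
$$|h\setminus(U_r\cup W)|\le|(h\sd y_r)\setminus W|\le s_r(h)-4\eta|h|.$$
Comparing with (\ref{eq:uncovered}), more than $4\eta|h|$ of the coordinates newly added to $Z$ lie in $W$. Thus $Z$ grows, and at all times $|Z|\le|W|/(4\eta)\le4\alpha q\eta^{-5}D$.

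If $\G$ and the conclusion of Lemma~\ref{lem:rates} hold, the means of all coins drawn in steps 3 and 4 sum to at most $\Lambda=\Theta(T\alpha qt\eta^{-5}\log N)$. By Freedman's inequality, the probability that the means sum to at most $\Lambda$ while more than $2\Lambda$ coins equal $1$ is at most $e^{-\Lambda/3}\le\xi$. \qed
\end{proof}

\begin{lemma}\label{lem:improve}
If $|x|\le D$, then with probability at least $\eta/4$ some candidate satisfies
$$\cost_x(g_r)\le\alpha\OPT(x)+26\alpha\eta D.$$
\end{lemma}
\begin{proof}
We first bound the probability of quitting. By (\ref{eq:slow}), in step 4 we have
$$\max_h\bigl(F_r(h)+2\eta|h|\bigr)\le\max_h\Gamma_U(h)+\sum_{i\in x\setminus U}\frac{B_i}{\rho_i}+2D.$$
The right side is nonnegative. If the rates satisfy Lemma~\ref{lem:rates}, its expectation given the past is at most $1+D+2D\le4D$. By Markov's inequality, step 4 quits with probability at most $4\eta^3$ in each round. Together with Lemmas~\ref{lem:estimate} and~\ref{lem:queries}, this shows that $\G$ holds and all rounds are completed, except with probability $2\xi+4(T+1)\eta^3\le\eta/4$.

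Fix an optimal solution $h^*$ for $x$. Since $\OPT(x)\le|x|\le D$, we have $|h^*\setminus x|\le D$ and $|h^*|\le2D$. Using the coins of step 4 in round $r$, let
$$X_r=\sum_{i\in h^*\setminus(x\cup U_{r+1})}\Bigl(\frac{B_i}{\rho_i}-1\Bigr),$$
and let $X_r=0$ if that step is not reached. Then $X_r\ge-D$ and $\E X_r=0$. Put $w_0=(1-\eta)^T$ and $w_r=\eta(1-\eta)^{T-r}$ for $r\ge1$. These weights sum to $1$ and are at most $\eta$. Let $X=\sum_rw_rX_r$. Markov's inequality for $X+D$ gives $\Pr[X\le\eta D]\ge\eta/2$.

So with probability at least $\eta/4$, the event $\G$ holds, all rounds are completed, and $X\le\eta D$. Assume this. Fix $r$, and put $y=y_r$ and $x'=x\setminus U_r$. We have
$$\cost_x(g_r)\le\cost_y(g_r)+|x'|,\qquad\OPT(x)=\cost_y(h^*)+|x'|-2|x'\cap h^*|.$$
Using $2\beta-1\ge0$, then (\ref{eq:s2}), and then the definition of $F_r$,
\begin{align*}
(1-\beta)\cost_x(g_r)-\beta\OPT(x)&\le(1-\beta)\cost_y(g_r)-\beta\cost_y(h^*)+|x'\cap h^*|\\
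&\le|x'\cap h^*|-s_r(h^*)+10\eta D\\
&\le|x\cap Z_r|+F_r(h^*)+X_r+10\eta D.
\end{align*}
Now average over $r$ with weights $w_r$. The sets $Z_r$ are disjoint, so $\sum_rw_r|x\cap Z_r|\le\eta D$. By (\ref{eq:inv}), $\sum_rw_rF_r(h^*)=\bar F_T(h^*)\le(1-\eta)^T\Phi\le\eta D$. Hence the left side is at most $13\eta D$ for some $r$. Multiplying by $\alpha+1\le2\alpha$ finishes the proof. \qed
\end{proof}

\subsection{The approximation algorithm}

We need to choose among candidates without knowing their costs. The standard proof of the next lemma is in Appendix~\ref{app:select}.

\begin{lemma}\label{lem:select}
Let $0<\lambda\le1$ and $0<\zeta\le\frac13$. Given $L$ solutions, one can find in polynomial time, with $O(L\lambda^{-2}\log(L/\zeta))$ queries and with probability at least $1-\zeta$, one whose cost is at most $1+\lambda$ times the least cost among them.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:upper}]
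As in \cite{ABE}, we repeatedly center at the current solution. Let $f_0$ be any solution, $J=\lceil\log_2N\rceil$ and $D_j=2^{J-j}$. For $j=0,\dots,J$, center at $f_j$ and run Algorithm~\ref{alg:improve} with $D=D_j$ independently $K=\lceil4\eta^{-1}\ln(1/\xi)\rceil$ times. Select $f_{j+1}$ from $f_j$ and all the candidates, translated back to the original problem. At the end, select the output from $f_0,\dots,f_{J+1}$. Every selection uses Lemma~\ref{lem:select} with $\lambda=\eta$ and $\zeta=\xi$.

Except with probability $O(KJ\xi)\le\delta$, all selections succeed, all runs obey the query bound of Lemma~\ref{lem:queries}, and by Lemma~\ref{lem:improve} every $j$ with $\cost_x(f_j)\le D_j$ has
\begin{equation}\label{eq:step}
\cost_x(f_{j+1})\le(1+\eta)\bigl(\alpha\OPT(x)+26\alpha\eta D_j\bigr).
\end{equation}
If $\cost_x(f_{j+1})\le D_j/2$ for all $j$, then $f_{J+1}$ has cost zero, and so does the output. Otherwise take the first $j$ with $\cost_x(f_{j+1})>D_j/2$. Then $\cost_x(f_j)\le D_j$, so (\ref{eq:step}) applies. Substituting $D_j<2\cost_x(f_{j+1})$ shows that the output costs at most
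$$\frac{(1+\eta)^2\alpha}{1-104\alpha\eta}\,\OPT(x)\le(\alpha+\eps)\OPT(x).$$
The number of queries, selections included, is $O(JKT\alpha qt\eta^{-5}\log N)$. This is within the stated bound. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both constructions add one hidden solution to a public family of decoys. A decoy can adjust any $m$ coordinates, which makes it attractive to a solver. It must also write down which coordinates it adjusted, which makes it easy to identify by queries.

\subsection{A ledger gadget}

Take \emph{main} coordinates numbered $1,\dots,n_0$, and let $\ell=\lceil\log_2(n_0+1)\rceil$. A \emph{ledger} with capacity $m$ and repetition $b$ consists of further coordinates, divided into \emph{slots} of length $b(\ell+1)$. Each $j\in\{0,\dots,n_0\}$ has two \emph{names}. The first is a zero followed by the $\ell$ binary digits of $j$, with every bit repeated $b$ times. The second is its complement. Distinct names differ in at least $b$ positions, and the names of $0$ are the two constant strings.

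A \emph{record} $u$ puts a name in every slot, so that the nonzero numbers named are distinct and there are at most $m$ of them. Let $S(u)$ be the set of these numbers. For a bit string $a$ indexed by slots, let $u_a$ be the record whose $k$th slot is constantly $a_k$. We write solutions and inputs as pairs (ledger part, main part).

\begin{lemma}\label{lem:ledger}
\begin{enumerate}
\item[(a)] Let $u$ be a record closest to the ledger part of $x$. For every record $u'$ and every set $G$ of main coordinates,
$$\cost_x\bigl(u,G\sd S(u)\bigr)\le(1+4/b)\cost_x\bigl(u',G\sd S(u')\bigr).$$
\item[(b)] Let $c$ be a linear objective. Let $a^c$ specify the cheaper constant string in each slot, with $0$ on ties. If $a$ differs from $a^c$ in at least $m$ slots, then every set of at most $m$ main coordinates equals $S(u)$ for some record $u$ with $c(u)\le c(u_a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
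(a) Suppose $u$ and $u'$ differ in $j$ slots. By the triangle inequality, $u'$ has ledger cost at least $jb/2$. Replacing $u'$ by $u$ does not increase the ledger cost, and it changes at most $2j$ main coordinates.

(b) In a slot where $a$ differs from $a^c$, the record $u_a$ pays at least half the sum of $c$ over that slot. The two names of any number are complementary, so one of them pays at most half that sum. Write the required names in such slots, and leave the other slots as in $u_a$. \qed
\end{proof}

\subsection{The query bound is tight}

The following lemma shows that a sparse random set is almost never the best answer to a fixed objective.

\begin{lemma}\label{lem:hide}
Let $V$ be the disjoint union of $\tau\ge4$ possibly empty sets $V_1,\dots,V_\tau$ of size at most $L$, and put $V_0=\emptyset$. Let $c\in\mathbb R^V$, and let $k\le L$ be a positive integer. Let $y$ contain each element of $V$ independently with probability $1/\tau$. Then, except with probability $2\exp(-k^4/(10L^3))$, there are $r\in\{0,\dots,\tau\}$ and $S\subseteq V$ with $|S|\le2k$ and $c(V_r\sd S)\le c(y)$.
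\end{lemma}
\begin{proof}
If fewer than $k$ entries of $c$ are negative, let $S$ consist of their coordinates and take $r=0$. Otherwise let $S_0$ index $k$ smallest entries, and let $-\theta<0$ be the largest of these entries. Put $V'_r=V_r\setminus S_0$ and $\Theta=\theta L/k$. Outside $S_0$ define $\tilde c_i=\min\{c_i,\Theta\}\in[-\theta,\Theta]$. Let $\mu=\min_{0\le r\le\tau}\tilde c(V'_r)\le0$.

Some set of the required form has value at most $c(S_0)+\mu$. If $\mu=0$, take $S_0$. Otherwise let $r$ attain $\mu$. Fewer than $k$ entries on $V'_r$ exceed $\Theta$, since otherwise $\tilde c(V'_r)\ge k\Theta-L\theta=0$. Remove their coordinates from $V_r$, and add $S_0$.

It remains to show that $c(y)\ge c(S_0)+\mu$ with the stated probability. By Hoeffding's inequality, $y$ misses at least half of $S_0$ except with probability $e^{-k/8}$. In that case $c(y\cap S_0)\ge c(S_0)+k\theta/2$. The sum $\tilde c(y\setminus S_0)$ has mean $\frac1\tau\sum_{r\ge1}\tilde c(V'_r)\ge\mu$ and variance at most $L\Theta^2$, and its terms are bounded by $\Theta$. By Bernstein's inequality it is at least $\mu-k\theta/2$, except with probability $\exp(-k^4/(10L^3))$. Since $c\ge\tilde c$, adding the two bounds proves the lemma. \qed
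\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The main coordinates form $\tau$ disjoint \emph{regions} $G_1,\dots,G_\tau$ of size $L=mb^4$. Put $G_0=\emptyset$. The ledger has $4m$ slots, capacity $m$ and repetition $b$. Since $\ell\le3b$, it has at most $16mb^2$ coordinates. For $a\in\{0,1\}^{4m}$ and a set $y$ of main coordinates, let
$$H_0=\{(u,G_r\sd S(u)):u\text{ a record},\ 0\le r\le\tau\},\qquad H_{a,y}=H_0\cup\{(u_a,y)\}.$$
Fix a deterministic solver for $H_0$. The solver for $H_{a,y}$ gives the same answer unless $(u_a,y)$ is strictly better.

(i) Clearly $\log|H_{a,y}|=O(mb)$. An algorithm that knows $a$ and $y$ reads the ledger and finds a closest record $u$. It applies Lemma~\ref{lem:select}, with $\lambda=4/b$ and $\zeta=1/3$, to $(u_a,y)$ and the $\tau+1$ solutions $(u,G_r\sd S(u))$. By Lemma~\ref{lem:ledger}(a) its ratio is $(1+4/b)^2\le1+12/b$. It makes $O(mb^2+\tau b^3)=O(\tau b^3)$ queries.

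(ii) Choose $a$ uniformly. Independently, put each main coordinate in $y$ with probability $1/\tau$. The input is $x=(\emptyset,y)$, so $\OPT(x)\le16mb^2$. With probability $1-o(1)$ we have $|y\setminus G_r|\ge L/2$ for all $r$. Then every member of $H_0$ costs at least $L/2-m>b\OPT(x)$. It therefore suffices to show that the algorithm outputs $(u_a,y)$ with probability $o(1)$.

Whenever the algorithm has queried $m/4$ coordinates of a region, reveal the rest of that region for free. At most $(1+4L/m)\tau m/b^5\le5\tau m/b$ main coordinates are revealed in total. Consider the \emph{ideal run}, in which all calls are answered by the solver for $H_0$. Given its history at any time, $a$ is uniform and the unrevealed part of $y$ has its original distribution. The expected number of revealed elements of $y$ is at most $5m/b$. So with probability $1-o(1)$ the set $Y$ of these elements always has size at most $m/4$.

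Consider a call with objective $c$, made while $|Y|\le m/4$. Let $V_r$ be the unrevealed part of $G_r$, and apply Lemma~\ref{lem:hide} with $k=m/4$. Except with probability $\exp(-\Omega(m/b^{12}))$, we obtain a set $y'=Y\cup(V_r\sd S)$ with $|S|\le m/2$ and $c(y')\le c(y)$. If $V_r$ is empty, then $|y'\sd G_0|\le m$. Otherwise fewer than $m/4$ coordinates of $G_r$ are revealed, and $|y'\sd G_r|\le m$. Also, $a$ differs from $a^c$ in at least $m$ slots, except with probability $e^{-m/2}$. When both events occur, Lemma~\ref{lem:ledger}(b) gives a solution $(u,y')\in H_0$ at least as good as $(u_a,y)$. The real solver then gives the ideal answer.

By a union bound over $\exp(m/b^{13})$ calls, the real and ideal runs coincide with probability $1-o(1)$. The ideal output is independent of $a$, so it equals $(u_a,y)$ with probability at most $2^{-4m}$. \qed
\end{proof}

\subsection{A PTAS does not suffice}

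We use two known results.
\begin{itemize}
\item (Guruswami and Sudan \cite{GS}.) Given a prime $P$, an integer $2\le n\le P$ and a set $\Pi\subseteq\F_P^2$, one can list, in deterministic time polynomial in $P$, all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{n|\Pi|}$ points of $\Pi$. We call this \emph{decoding} $\Pi$.
\item (Valiant and Vazirani \cite{VV}.) Suppose a randomized polynomial time algorithm finds, with probability at least $2/3$, the satisfying assignment of every CNF formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}

\begin{proof}[of Theorem~\ref{thm:ptas}]
Let $\kappa=\lceil20/\gamma\rceil$. A description is a triple $(\varphi,P,A)$. Here $\varphi$ is a CNF formula with $n\geq 2$ variables and length at most $n^2$, promised to have at most one satisfying assignment. Any formula can be padded to meet the length bound by adding variables fixed by unit clauses. Next, $P$ is a prime in $[n^\kappa,2n^\kappa]$, and $A\subseteq\F_P$ has size $M=n^7$.

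The main coordinates are $A\times\F_P$. The ledger has capacity $m=n^3$, repetition $n$, and $n$ groups of $2m+1$ slots. It has $O(n^5\log n)$ coordinates, so $N=\Theta(n^{\kappa+7})$. Put $\gamma'=1/(\kappa+7)$.

The family $H$ contains the decoys $(u,S(u))$ for all records $u$. In particular it contains $\emptyset$. If $w$ satisfies $\varphi$, then $H$ also contains $(u_{a(w)},y)$. The string $a(w)$ equals $w_j$ throughout the $j$th group of slots, and $y$ is the graph over $A$ of the polynomial $f_w(X)=\sum_jw_jX^{j-1}$.

(i) Let $(z,\omega)$ be a weighted instance, with linear objective $c$. The best decoy is found by a minimum cost matching with at most $m$ edges between slots and main coordinates. Matching a slot to $i$ costs $c_i$, plus the cheaper name of $i$ in that slot, minus the cheaper name of $0$ in that slot.

We also make a list of guesses for $w$. One guess takes the majority of $a^c$ in each group. The others come from decoding each of the at most $N+1$ distinct sets
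$$\Pi_\theta=\{\text{main }i\in z:\ \omega_i>\theta\},\qquad\theta\ge0.$$
If a guess satisfies $\varphi$, we return the better of the hidden solution and the best decoy, which is optimal. Otherwise we return the best decoy.

The only case to analyze is that $w$ exists and was not guessed. Then $a(w)$ differs from $a^c$ in more than $m$ slots, and $|y\cap\Pi_\theta|\le\sqrt{n|\Pi_\theta|}$ for all $\theta$. Let $S$ consist of $m$ heaviest main elements of $z$, or all of them if there are fewer. If $|\Pi_\theta|\le m$, then $\Pi_\theta\subseteq S$. If $|\Pi_\theta|>m=n^3$, then $|y\cap\Pi_\theta|\le|\Pi_\theta|/n$. In both cases
$$(1-1/n)\,|\Pi_\theta\setminus S|\le|\Pi_\theta\setminus y|.$$
Integrating over $\theta$, the weighted cost of $S$ on the main coordinates is at most $(1-1/n)^{-1}$ times that of $y$. By Lemma~\ref{lem:ledger}(b), $S$ has a record costing no more than $u_{a(w)}$. So the best decoy is a $(1-1/n)^{-1}$-approximation.

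(ii) Find $w$, if it exists, by exhaustive search. Read the ledger and find a closest record $u$. Choose between $(u,S(u))$ and the hidden solution by Lemma~\ref{lem:select}, with $\lambda=1/n$ and $\zeta=1/3$. By Lemma~\ref{lem:ledger}(a) the ratio is $1+O(1/n)$. The number of queries is $O(n^5\log n)=O(N^\gamma)$.

(iii) Suppose a polynomial time algorithm $\B$ has constant ratio with $Q\le N^{1-\gamma}$ queries. Let $\varphi$ have a unique satisfying assignment $w$, and let $n$ be large enough that $\B$ has ratio $n$. On input $\emptyset$, whose optimum is zero, $\B$ outputs $\emptyset$ with probability at least $2/3$. Call a coordinate \emph{frequent} if $\B$ queries it on that input with probability at least $1/(4M)$.

At least $M/(4n)$ elements of $y$ are frequent. Suppose not, and let $x$ consist of the elements of $y$ that are not frequent. Then $|x|\ge3M/4$, and the hidden solution shows that
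$$\OPT(x)\le M/(4n)+O(n^5\log n)\le M/(2n).$$
So $\emptyset$ is not an acceptable answer on $x$. But the runs on $x$ and on $\emptyset$ differ with probability at most $1/4$. Hence $\B$ gives that answer with probability at least $2/3-1/4>1/3$, a contradiction.

We can now recover $w$ from $\varphi$. Find a suitable $P$, and take $\lfloor P/M\rfloor$ disjoint sets $A\subseteq\F_P$ of size $M$. For each of them, simulate $\B$ on input $\emptyset$ independently $4Mn$ times. Let $\Pi\subseteq\F_P^2$ collect all main coordinates queried. Then $|\Pi|\le4nPQ$. With probability at least $1-Pe^{-n}$, the set $\Pi$ contains all frequent points of the graph of $f_w$, and there are at least $P/(8n)$ of them. Since $Q=O(n^{\kappa-13})<P/(256n^4)$, this exceeds $\sqrt{n|\Pi|}$. Decoding $\Pi$ therefore yields a list containing $f_w$, and we test its members against $\varphi$. All of this takes polynomial time, so $\mathrm{NP}=\mathrm{RP}$. \qed
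\end{proof}

\section{Discussion and Future Work}

With an exact weighted solver, any approximation guarantee achievable with $N^{1/2-\gamma}$ queries is achievable, up to $\eps$, in polynomial time with sublinearly many queries. By Theorem~\ref{thm:lower}, $1/2$ is the threshold up to which a black-box method can guarantee a polynomial saving over reading the whole input. We have not optimized the powers of $\alpha/\eps$ and $\log N$.

Two questions remain. The first is whether Theorem~\ref{thm:lower} holds for a family with an explicit polynomial time solver, under a standard hardness assumption. The second is whether the separation in Theorem~\ref{thm:ptas} occurs for a natural problem, for instance a graph problem that is invariant under renaming vertices, as MFAST and $k$-CC are.

\appendix

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

We use a knockout tournament with increasing accuracy, as in \cite{FOPS}. At level $j=0,1,\dots$ put $\lambda_j=(\lambda/30)(4/5)^j$. To compare distinct solutions $h$ and $h'$, query $O(\lambda_j^{-2}\log(L/\zeta))$ uniformly random elements of $h\sd h'$, and keep the solution that agrees with more of the answers. By Hoeffding's inequality, except with probability $\zeta/L$, the sample estimates $\cost_x(h)-\cost_x(h')$ within
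$$\lambda_j|h\sd h'|\le\lambda_j\bigl(\cost_x(h)+\cost_x(h')\bigr).$$
The winner then costs at most $(1+\lambda_j)/(1-\lambda_j)\le e^{3\lambda_j}$ times as much as the loser.

There are fewer than $L$ comparisons, so all succeed with probability at least $1-\zeta$. Along the path from the best solution to the root, the cost grows by a factor of at most $\exp(3\sum_j\lambda_j)\le e^{\lambda/2}\le1+\lambda$. Level $j$ has $O(L2^{-j})$ comparisons, and $\sum_j2^{-j}(25/16)^j$ converges. This gives the query bound. \qed

\end{document}
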